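# The Equiprobable Model of the AUC Is a Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes and Mohri derive confidence intervals for the area under the ROC curve (AUC) from a model in which all classifications with the same number of errors are equally likely. We ask which score distributions this model represents. It is not an average over all of them: any prior producing it is supported on ROC curves made of two segments. We prove that these curves are instead a worst case. Among concave ROC curves with a given area, they maximize every exponential moment of the empirical AUC, at every sample size. For balanced samples, a single curve, that of random classification noise, maximizes all the positive exponential moments. This extends Bamber's variance bound to the whole moment generating function and gives finite-sample confidence intervals. The resulting exponent for the probability of overestimating the AUC is at least 3/2 times Hoeffding's, and it is exact for balanced samples.

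## 1 Motivation

The distribution of the empirical AUC depends on the entire ROC curve, which is unknown. A confidence interval computed from a few simple parameters must remove that dependence. The classical solution is to take the worst case over all curves. Cortes and Mohri [7] propose to average instead, giving the same weight to every classification with $k$ errors.

It is natural to ask which distributions receive weight in this average, and what they can guarantee about other distributions. The first question has a short answer: all the weight goes to scores that carry no information beyond the predicted label. One might expect such special scores to guarantee nothing about the others.

Our main result is that they control every *proper* classifier, that is, every classifier with a concave ROC curve. Equivalently, the probability of the positive label is nondecreasing in the score [9], which holds in particular for calibrated scores.

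Section 2 identifies the distributions behind the equiprobable model, and Section 3 reviews earlier bounds. Section 4 studies how the generating function of the AUC changes when the curve is deformed. Section 5 determines the least favorable curves. Section 6 derives the confidence intervals, and Section 7 compares them with existing ones.

## 2 Definitions and Properties of the Model

Consider independent samples of $m$ positive and $n$ negative scores from continuous distributions $\mathbf P_x$ and $\mathbf P_y$, and let $N=m+n$. An *inversion* is a pair in which the negative example is ranked above the positive one. Let $U$ be the number of inversions, and set
$$\hat A=1-\frac U{mn},\qquad A=\mathbf E[\hat A],\qquad p=1-A .$$

Replace each score by the false positive rate at that score. The negatives become uniform variables $v_j$ on $[0,1]$. The positives become variables $u_i$ whose distribution function is the ROC curve $R$; a value $R(0)>0$ represents an initial vertical segment. Almost surely, $U=\#\{(i,j):v_j<u_i\}$. We write $\psi=1-R$, so that $\int_0^1\psi=p$.

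Let $\mathcal R_A$ be the set of concave ROC curves with area $A$. We study
$$G_R(q)=\mathbf E[q^U],\qquad q=e^\theta,\ \theta\ne0 .$$
Values $q<1$ control overestimation of $A$, and values $q>1$ control underestimation. Exchanging the classes and negating the scores will be called *reflection*. It exchanges $m$ and $n$, reflects the curve in the antidiagonal, and preserves $U$, the area and concavity.

Define
$$\chi(r)=\int_0^1q^{rs}\,ds,\qquad X(r)=\prod_{l=1}^r\chi(l).$$
For a uniformly random ranking of $i$ positives and $j$ negatives, $\mathbf E[q^U]$ is a normalized Gaussian binomial coefficient [2]:
$$B(i,j)=\binom{i+j}{i}_q\Big/\binom{i+j}i=\frac{X(i+j)}{X(i)X(j)} .\tag{1}$$

For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, the *two-segment curve* $T(\alpha,\beta)$ joins $(0,0)$, $(\alpha,1-\beta)$ and $(1,1)$. It has $p=(\alpha+\beta)/2$. A threshold at its vertex produces $x\sim\mathrm{Bin}(n,\alpha)$ false positives and, independently, $x'\sim\mathrm{Bin}(m,\beta)$ false negatives. Given these numbers, all orderings on the two sides of the threshold are equally likely. Thus
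$$G_{T(\alpha,\beta)}(q)=\mathbf E\big[q^{xx'}B(m-x',x)\,B(x',n-x)\big].\tag{2}$$
The curve $T(p,p)$ is that of *random classification noise* [3]: a perfect ranker on a balanced population whose labels are flipped with probability $p$.

As in [7], a classification is a ranking together with a position of the threshold.

**Proposition 1** *Let $2\le k\le\min\{m,n\}$. Draw $\mathbf P_x$, $\mathbf P_y$ and a threshold from a prior under which the false positive and false negative rates lie in $(0,1)$, and then draw the sample. If all classifications with $k$ errors are equiprobable, then the ROC curve is almost surely linear on each side of the threshold. Such priors exist.*

*Proof.* Condition on $(x,x')=(k,0)$. This event has positive probability for every parameter value, so the posterior is equivalent to the prior. Choose two positives and two negatives at random above the threshold. By equiprobability, the two pairs are separated with probability $1/3$. By Lehmann's identity [11], the same probability equals
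$$\tfrac13+\mathbf E\int(F_x-F_y)^2\,d(F_x+F_y),$$
where $F_x,F_y$ are the score distribution functions conditioned to lie above the threshold. Hence $F_x=F_y$ almost surely. Conditioning on $(0,k)$ treats the other side.

For existence, draw $N$ scores and a threshold uniformly from $[0,1]$. Label the scores by the threshold, and flip each label with probability $e\in(0,1/2)$. Each classification with $k$ errors has probability $e^k(1-e)^{N-k}/(N+1)$. Conditioning on the class sizes gives a prior of the required form. $\square$

## 3 Overview of Related Work

Over all distributions, the variance of $\hat A$ is at most $\sigma^2_{\max}=A(1-A)/\min\{m,n\}$. This bound is due to van Dantzig, and Birnbaum and Klose [6] refined it under stochastic ordering. The closest precedent for our result is Bamber's bound [4] for proper classifiers: for $m\le n$,
$$\sigma^2(\hat A)\le\frac{(2n+1)A(1-A)-(n-m)(1-A)^2}{3mn}.\tag{3}$$
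A variance bound gives guaranteed coverage only through inequalities of Chebyshev type.

The standard exponential bound is Hoeffding's [10]:
$$\mathbf P(\hat A\ge z)\le\exp\big(-\min\{m,n\}\,\mathrm{kl}(z\|A)\big),\qquad z\ge A,\tag{4}$$
where kl is the binary relative entropy. Related bounds appear in [1, 12]. Combining Hoeffding's argument with Bentkus's inequality [5] improves the prefactor but not the exponent, which is optimal over all curves. Recent finite-sample work [15] still relies on (4), and improves on it for binned scores by using the full bin counts.

We know of no earlier determination of the exponential moments or the tail exponent over concave curves. Extreme points of classes of unimodal distributions, which we use in Section 5, were used by Clarkson, Denny and Shepp [16] to bound the population AUC.

## 4 Combinatorial Analysis

Given the negatives, the positives contribute independently to $U$. Since $q^r=1+(q-1)\sum_{j=1}^rq^{j-1}$,
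$$G_R(q)=\mathbf E[\Phi(v)^m],\qquad \Phi(v)=1+(q-1)\sum_{j=1}^nq^{j-1}\psi(v_{(j)})>0,\tag{5}$$
where $v_{(1)}\le\dots\le v_{(n)}$.

The derivative of $G_R$ with respect to the curve involves the number of errors at threshold $t$,
$$K(t)=\#\{j:v_j<t\}+\#\{i:u_i>t\}.$$
Let $w(t)=\mathbf E[q^{U+K(t)}]$, computed for a sample of $m-1$ positives and $n-1$ negatives.

**Proposition 2** *Let $m,n\ge1$, and let $R_\delta=1-\psi_\delta$ be ROC curves such that $(\psi_\delta-\psi)/\delta\to\eta$ boundedly and almost everywhere as $\delta\to0$. Then*
$$\lim_{\delta\to0}\frac{G_{R_\delta}(q)-G_R(q)}\delta=mn(q-1)\int_0^1\eta(t)w(t)\,dt .$$

*Proof.* By (5), the limit is $m(q-1)\mathbf E\big[\Phi^{m-1}\sum_jq^{\#\{l:v_l<v_j\}}\eta(v_j)\big]$. The $n$ terms have the same expectation. Condition the last one on $v_n=t$ and observe that
$$w(t)=\int_{[0,1]^{n-1}}q^{\#\{j:v_j<t\}}\,\Phi(v_1,\dots,v_{n-1},t)^{m-1}\,dv.\tag{6}$$
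$\square$

**Proposition 3** *If $R$ is concave and $q<1$, then $w$ is log-concave on $[0,1]$.*

*Proof.* By the rearrangement inequality,
$$\Phi(v)=1-(1-q)\max_\sigma\sum_jq^{\sigma(j)-1}\psi(v_j),$$
where $\sigma$ ranges over permutations. Since $\psi$ is convex and nonincreasing, $\Phi$ is jointly concave and is nondecreasing in each coordinate.

In (6), substitute $v_j=t+\min\{y_j,y_j/q\}$ with $-qt\le y_j\le1-t$. The Jacobian cancels the factor $q^{\#\{j:v_j<t\}}$. Each $v_j$ is concave in $(t,y)$, so $\Phi$ is concave in $(t,y)$, and the domain of $(t,y)$ is convex. Thus $w$ is a marginal of a log-concave function. Such marginals are log-concave by Prékopa's theorem [14]. $\square$

To compare two-segment curves, we need an identity for uniformly random rankings. Define
$$\Gamma(I,J)=\iint_{0<s<t<1}q^{Is+Jt}\,ds\,dt,\qquad H(I,J)=\frac{\chi(I+J-1)\,\Gamma(I,J)}{\chi(1)\chi(I)\chi(J)} .$$

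**Proposition 4** *For $i\ge0$ positives and $j\ge0$ negatives, all uniform on $[0,1]$,*
$$\int_0^1t\,\mathbf E[q^{U+K(t)}]\,dt=B(i,j)\,H(i+1,j+1).\tag{7}$$
*Moreover, for real $r\ge0$ and $I,J\ge1$,*
$$(\log\chi)'(r)\ge\frac\theta2,\qquad\partial_I\partial_J\log\Gamma\ge0,\qquad\partial_I\log H>\frac\theta3,\qquad\partial_J\log H>\frac{2\theta}3.\tag{8}$$

*Proof.* Apply Proposition 2 with sample sizes $I=i+1$, $J=j+1$ and $\psi_\delta(v)=(1-v/(1-\delta))_+$, so that $\eta(v)=-v$. Under this curve, each negative falls in $(1-\delta,1]$ with probability $\delta$ and then lies in no inversion. The remaining examples are in uniformly random order. The derivative is therefore also $J\,(B(I,j)-B(I,J))$, and the left side of (7) equals
$$\frac{B(I,J)-B(I,j)}{I(q-1)}=B(i,j)\,\frac{\chi(I+J-1)}{\chi(I)\chi(J)}\cdot\frac{\chi(I+J)-\chi(J)}{I(q-1)} .$$
Now (7) follows from $\chi(I+J)-\chi(J)=I\theta\,\Gamma(I,J)$ and $q-1=\theta\chi(1)$.

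The function $\log\chi$ is convex with derivative $\theta/2$ at $0$. This gives the first inequality. It also shows that $\chi(I+J-1)/(\chi(I)\chi(J))$ is nondecreasing in each of $I,J\ge1$.

The Hessian of $\log\Gamma$ is $\theta^2$ times the covariance matrix of $(s,t)$ under the density proportional to $q^{Is+Jt}$ on the triangle. All its entries are positive, since $\mathbf E[s\mid t]$ is strictly increasing. Each component of the gradient of $\log\Gamma$ therefore exceeds its value at the origin, where the gradient is $(\theta/3,2\theta/3)$. The other three inequalities follow. $\square$

We can now slide the vertex of a two-segment curve while keeping its area fixed.

**Proposition 5** *Let $m,n\ge2$ and $0<p<1/2$. There is a strictly increasing function $h$ on $(0,2p)$ such that $\frac d{d\alpha}G_{T(\alpha,2p-\alpha)}(q)$ has the sign of $(q-1)h(\alpha)$.*

*Proof.* Put $\beta=2p-\alpha$. The derivative of $\psi(v)$ in $\alpha$ is $(1-2p)v/\alpha^2$ for $v<\alpha$, and $-(1-2p)(1-v)/(1-\alpha)^2$ for $v>\alpha$. By Proposition 2,
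$$\frac{dG}{d\alpha}=mn(q-1)(1-2p)(Z_1-Z_2),$$
where
$$Z_1=\int_0^1t\,w(t\alpha)\,dt,\qquad Z_2=\int_0^1t\,w(1-t(1-\alpha))\,dt .$$
We show that $h=Z_1/Z_2-1$ is strictly increasing.

Condition on the error counts at the vertex, $x\sim\mathrm{Bin}(n-1,\alpha)$ and $x'\sim\mathrm{Bin}(m-1,\beta)$, and put $f=q^{xx'}B(m-1-x',x)B(x',n-1-x)$. Apply (7) to the upper block for $Z_1$, and to the reflected lower block for $Z_2$:
$$Z_1=\mathbf E\big[f\,q^{x'}H(m-x',x+1)\big],\qquad Z_2=\mathbf E\big[f\,q^{x}H(n-x,x'+1)\big].$$
Let $\nu$ be the law of $(x,x')$ proportional to the terms of the sum $Z_2$. Then $Z_1/Z_2=\mathbf E_\nu[r]$, where
$$r(x,x')=q^{x'-x}\,\frac{H(m-x',x+1)}{H(n-x,x'+1)} .$$
By (8), $\partial_x\log r>-\theta+\frac{2\theta}3+\frac\theta3=0$, and likewise $\partial_{x'}\log r<0$.

Up to factors depending on $x$ alone or on $x'$ alone, $\nu(x,x')$ equals
$$q^{xx'}\,X(m-1+x-x')\,X(n-x+x')\,\Gamma(n-x,x'+1).$$
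By (8), the mixed differences $\Delta_x\Delta_{x'}$ of the logarithms of these four factors are at most $\theta$, $-\theta/2$, $-\theta/2$ and $0$. Hence $\nu$ is log-supermodular in $(x,-x')$. By the FKG inequality [8], increasing functions of $(x,-x')$ have nonnegative covariance under $\nu$.

This gives $\mathrm{Cov}_\nu(r,x')\le0$. It also gives $\mathrm{Cov}_\nu(r,x)>0$, since $r-\delta x$ is still increasing for small $\delta>0$. Finally, $\nu$ depends on $\alpha$ only through the binomial weights, so
$$h'(\alpha)=\frac{\mathrm{Cov}_\nu(r,x)}{\alpha(1-\alpha)}-\frac{\mathrm{Cov}_\nu(r,x')}{\beta(1-\beta)}>0.\qquad\square$$

## 5 Exponential Moments of the AUC

For $A=1/2$ or $A=1$, the set $\mathcal R_A$ contains only one curve. The following theorem covers the other values.

**Theorem 1** *Let $2\le m\le n$ and $1/2<A<1$.*

1. *For each $0<q<1$, the function $G_R(q)$ has a unique maximizer in $\mathcal R_A$, and it is a two-segment curve. If $m=n$, it is $T(p,p)$ for every such $q$.*
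2. *For every $q>1$, the curve $T(0,2p)$ maximizes $G_R(q)$ in $\mathcal R_A$.*

*Proof.* The first two steps do not use $m\le n$, so we may apply reflection in them.

*Step 1: reduction to two families.* Concave curves correspond bijectively and affinely to probability measures $\rho$ on $[0,1]$ through Khinchine's representation
$$\psi(v)=\int(1-v/s)_+\,d\rho(s),$$
with the integrand equal to $0$ for $s=0$. The area is $A$ exactly when $\rho$ has mean $2p$. These measures form a weakly compact set, on which $G_R$ is continuous by (5) and dominated convergence. A maximizer therefore exists.

The continuous function $\Phi$ is affine in $\psi$ and determines it, since $\Phi(t,\dots,t)=1+(q^n-1)\psi(t)$. As $m\ge2$, it follows that $G_R$ is strictly convex in $\rho$. A maximizing $\rho$ is thus an extreme point among probability measures with a given mean, so it is supported on at most two points. The same holds for the reflected curve, which maximizes the reflected problem.

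Suppose that $\rho$ has atoms $0<s_1<s_2<1$. Then $R$ consists of two slanted segments and a horizontal one. Its reflection consists of a vertical segment and two slanted ones, so its measure has three atoms: $0$, an interior point, and $1$. This is impossible.

If the atoms are $0<s_1<s_2=1$, then $R$ is a two-segment curve. Otherwise $\rho$ has a single nonzero atom, and $R$ is a *corner curve* $C(a,b)$:
$$\psi(v)=b\,(1-v/a)_+,\qquad ab=2p,\quad a,b\le1 .$$
Note that $C(1,2p)=T(0,2p)$ and $C(2p,1)=T(2p,0)$.

Under $C(a,b)$, call an example *active* if it lies in $(0,a)$. Positives are active with probability $b$, and negatives with probability $a$. Active examples are uniform on $(0,a)$, and only they take part in inversions.

*Step 2: the case $q<1$.* We show that $C(a,b)$ with $a,b<1$ is not a maximizer. Here $K(0)$ counts the active positives and $K(a)$ the active negatives. Reflection exchanges these counts, so we may assume $w(0)\ge w(a)$. Proposition 3 then gives $w\ge w(a)$ on $[0,a]$. For $t>a$ we have $K(t)\ge K(a)$, strictly with positive probability, so $w(t)<w(a)$.

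Let $\psi_\delta(v)=c_\delta\max\{\psi(v),\delta(1-v)\}$, where $c_\delta<1$ restores the area. For small $\delta>0$ this defines a curve in $\mathcal R_A$. Its derivative at $\delta=0$ is
$$\eta(v)=(1-v)1_{v>a}-c\,\psi(v),$$
with $c>0$ such that $\int\eta=0$. Therefore $\int\eta w=\int\eta\,(w-w(a))<0$. By Proposition 2, the perturbation increases $G$.

Every maximizer is thus a two-segment curve. By Proposition 5, the maximum over $\alpha\in[0,2p]$ is attained at exactly one point. When $m=n$, (2) is symmetric in $\alpha$ and $\beta$, so that point is $\alpha=p$.

*Step 3: the case $q>1$.* By Proposition 5, the maximum over two-segment curves is attained at $\alpha=0$ or $\alpha=2p$. It remains to compare corner curves.

Expand $q^U=\prod_{i,j}(1+(q-1)1_{v_j<u_i})$, and group the terms by the numbers of positives and negatives they involve:
$$G_{C(a,b)}(q)=\sum_{i,j}\binom mi\binom nj\,c_{ij}\,b^ia^j .$$
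Here $c_{ij}$ is a sum over bipartite graphs on $i$ positives and $j$ negatives with no isolated vertex. A graph with $l$ edges contributes $(q-1)^l$ times the probability that all its edges are inversions in a uniformly random order. Thus $c_{ij}\ge0$, and $c_{ij}=c_{ji}$ by reflection.

Along $ab=2p$ the sum is convex in $\log a$, so its maximum is attained at $a=1$ or $b=1$. The first of these values minus the second is
$$\sum_{i<j}c_{ij}\left[\binom mi\binom nj-\binom mj\binom ni\right]\big((2p)^i-(2p)^j\big).$$
Every term is nonnegative because $m\le n$. $\square$

All curves in $\mathcal R_A$ give the same $\mathbf E[U]$. Letting $q\downarrow1$ in part 2 therefore shows that $T(0,2p)$ has the largest variance, which recovers (3).

For balanced samples, the maximum in part 1 is a simple product up to a small factor.

**Theorem 2** *Let $m=n$, $1/2\le A\le1$ and $q=e^{-2\tau/n}$ with $\tau>0$. Then*
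$$1\le\frac{G_{T(p,p)}(q)}{\prod_{i=1}^n(A+p\,q^{i-1/2})^2}\le\tau\coth\tau .$$

*Proof.* For $|d|\le n$, let $W_d=q^{-d^2/2}X(n+d)X(n-d)/X(n)^2$. This sequence is even, has $W_0=1$, and is log-convex by the first inequality in (8). Hence it is convex and at least $1$. By (1) and (2),
$$G_{T(p,p)}(q)=\sum_{x,x'}\gamma_x\gamma_{x'}W_{x-x'},\qquad\gamma_x=q^{x^2/2}\binom nx_qp^xA^{n-x}.$$
The $q$-binomial theorem [2] gives $\sum_x\gamma_x\zeta^x=\prod_i(A+p\,q^{i-1/2}\zeta)$. The ratio in the statement is therefore $\mathbf E[W_D]$, where $D=\sum_i(\xi_i-\xi_i')$ and the $\xi_i,\xi_i'$ are independent Bernoulli variables with means
$$\pi_i=\frac{p\,q^{i-1/2}}{A+p\,q^{i-1/2}}<\frac12 .$$
This proves the lower bound.

Each difference $\xi_i-\xi_i'$ takes each of the values $\pm1$ with probability $\pi_i(1-\pi_i)$, which increases with $p\in[0,1/2]$. By convexity of $W$, the ratio is largest at $p=1/2$. There the curve is the diagonal and $G=B(n,n)$.

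Let $g(r)=\chi(2r)/\chi(r)^2=(\tau r/n)\coth(\tau r/n)$, an increasing function with $g(0)=1$. Since $(1+q^r)/2=\chi(2r)/\chi(r)$, the ratio at $p=1/2$ is
$$\prod_{i=1}^n\frac{\chi(2i)\chi(2i-1)}{\chi(i)^2}\cdot\frac{\chi(i-\frac12)^2}{\chi(2i-1)^2}=\prod_{i=1}^n\frac{g(i)}{g(i-\frac12)}\le\prod_{i=1}^n\frac{g(i)}{g(i-1)}=\tau\coth\tau.\qquad\square$$

## 6 Theory and Analysis

Let $G_A^*(q)=\max_{R\in\mathcal R_A}G_R(q)$. By Theorem 1, it is given by the finite sum (2). A search is needed only when $q<1$ and $m\neq n$, and it is then a search for the maximum of a unimodal function of $\alpha$. For the observed value of $U$, define
$$c^+(A)=\inf_{0<q<1}q^{-U}G_A^*(q),\qquad c^-(A)=\inf_{q>1}q^{-U}G_A^*(q).$$

**Theorem 3** *For every proper classifier and $0<\epsilon<1$, the set*
$$\{A'\in[1/2,1]:\ c^+(A')>\epsilon/2,\ c^-(A')>\epsilon/2\}$$
*is a confidence interval for $A$ at level $1-\epsilon$. It depends only on $\epsilon$, $\hat A$, $m$ and $n$.*

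*Proof.* By Markov's inequality, $c^+(A)$ is at least the true distribution function of $U$ evaluated at the observation. Hence $\mathbf P(c^+(A)\le\epsilon/2)\le\epsilon/2$, and similarly for $c^-$.

Replacing $\psi$ by $c\psi$ with $0\le c<1$ preserves concavity and raises the area. By (5), it raises $G$ for $q<1$ and lowers it for $q>1$. Thus $c^+$ and $c^-$ are monotone, and the set is an interval. $\square$

For the lower endpoint, which certifies the quality of a classifier, there are explicit bounds. Let
$$\Lambda(\tau)=\int_0^1\log\big(1-A+Ae^{2\tau s}\big)\,ds,\qquad\Lambda^*(z)=\sup_{\tau>0}\,(\tau z-\Lambda(\tau)).$$

**Theorem 4** *Let $2\le m\le n$. For every proper classifier and every $\tau>0$,*
$$\mathbf E\big[e^{2m\tau\hat A}\big]\le(\tau\coth\tau)^{m/n}\,e^{2m\Lambda(\tau)}.\tag{9}$$
*In particular, for $t>0$,*
$$\mathbf P(\hat A\ge A+t)\le e^{-t^2/(2\bar\sigma^2)},\qquad\bar\sigma^2=\frac23\,\sigma_{\max}^2+\frac1{6mn}.\tag{10}$$
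*For $m=n\to\infty$ and $1/2\le A<z<1$, the exponent given by (9) is exact:*
$$\lim-\frac1N\log\sup_{R\in\mathcal R_A}\mathbf P(\hat A\ge z)=\Lambda^*(z)\ge\frac34\,\mathrm{kl}(z\|A).\tag{11}$$

*Proof.* Take $q=e^{-2\tau/n}$, so that $e^{2m\tau\hat A}=e^{2m\tau}q^U$. By (5) and Jensen's inequality, $G_R(q)\le\mathbf E[\Phi^n]^{m/n}$, and $\mathbf E[\Phi^n]$ is the generating function for a balanced sample. With $L(y)=\log(1-A+Ae^y)$, Theorems 1 and 2 give
$$\log\mathbf E\big[e^{2m\tau\hat A}\big]\le\frac mn\log(\tau\coth\tau)+\frac{2m}n\sum_{i=1}^nL\Big(2\tau\,\frac{i-1/2}n\Big).$$
Since $L$ is convex, the midpoint average is at most $\Lambda(\tau)$. This proves (9).

Because $A\ge1/2$, the derivative $L'$ is concave on $[0,\infty)$. Hence $L(y)\le Ay+A(1-A)y^2/2$ there, and $\Lambda(\tau)\le A\tau+\frac23A(1-A)\tau^2$. Together with $\tau\coth\tau\le1+\tau^2/3$, this gives $\log\mathbf E[e^{y(\hat A-A)}]\le\bar\sigma^2y^2/2$ for $y=2m\tau$. Markov's inequality yields (10).

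For (11), the upper bound on the probability follows from (9). For the lower bound, take $R=T(p,p)$. Theorem 2 shows that $N^{-1}\log\mathbf E[e^{N\tau\hat A}]\to\Lambda(\tau)$ for all $\tau>0$. When such a limit is differentiable and strictly convex, the tail at $z=\Lambda'(\tau)$ has exponent $\tau z-\Lambda(\tau)$ [13]. Both conditions hold here, and $\Lambda'$ maps $(0,\infty)$ onto $(A,1)$.

Finally, $\ell(y)=L(y)/y=\int_0^1L'(sy)\,ds$ is concave for $y>0$. By Jensen's inequality,
$$\Lambda(\tau)=\tau\int_0^1\ell(2\tau s)\,2s\,ds\le\tau\,\ell(4\tau/3)=\tfrac34L(4\tau/3),$$
which gives $\Lambda^*(z)\ge\frac34\mathrm{kl}(z\|A)$. $\square$

## 7 Comparisons

The exponent obtained from (9) is $2m\Lambda^*(z)\ge\frac32m\,\mathrm{kl}(z\|A)$. For proper classifiers, it therefore exceeds the exponent in (4) by a factor of at least $3/2$.

For large $m=n$, each method in Table 1 gives a lower confidence bound of the form $\hat A-c\sqrt{\hat A(1-\hat A)/m}$, to first order.

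| Method | Curves | Formula for $c$ | $\epsilon=0.05$ | $\epsilon=0.01$ |
|---|---|---|---|---|
| Bamber with Cantelli's inequality | concave | $\sqrt{\frac23(1/\epsilon-1)}$ | 3.56 | 8.12 |
| Hoeffding | all | $\sqrt{2\log(1/\epsilon)}$ | 2.45 | 3.03 |
| Hoeffding–Bentkus | all | upper normal $\epsilon/e$ quantile | 2.09 | 2.68 |
| Theorem 4 | concave | $\sqrt{\frac43\log(1/\epsilon)}$ | 2.00 | 2.48 |

Table 1: Guaranteed one-sided bounds at level $1-\epsilon$ computed from $\hat A$, $m$ and $n$. Methods that estimate the variance from the full ranking can do better on particular curves.

The gain can exceed what is possible for any method that does not assume concavity. Letting $q\to0$ in Theorem 1 and (2) gives, for $m=n\ge2$ and $A>1/2$,
$$\max_{R\in\mathcal R_A}\mathbf P(\hat A=1)=A^N\Bigg(1+2\sum_{x=1}^n\frac{\binom nx}{\binom{n+x}x}\Big(\frac pA\Big)^x\Bigg)\le\frac{A^N}{2A-1}.$$
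Without concavity, the probability $A^{N/2}$ is attained by placing each positive either above or below all the negatives. A perfect ranking of 50 positives and 50 negatives thus certifies $A\ge0.969$ at the one-sided 95% level for a proper classifier. No nonrandomized rank-based bound valid for all curves can certify more than $0.942$.

## 8 Conclusion

The equiprobable model can arise only from two-segment ROC curves, and these curves are least favorable among all proper classifiers for every exponential moment of the AUC. This gives the model a worst-case interpretation and leads to intervals with guaranteed coverage. It does not establish coverage for the original intervals of [7], which are located by the error rate rather than by the observed AUC.

Our extremal results are exact for exponential moments and, for balanced samples, for the exponent of overestimation. The worst case for each individual tail probability remains open.

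## References

[1] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization Bounds for the Area Under the ROC Curve. *Journal of Machine Learning Research*, 6, 2005.

[2] G. E. Andrews. *The Theory of Partitions*. Addison-Wesley, 1976.

[3] D. Angluin and P. Laird. Learning from Noisy Examples. *Machine Learning*, 2, 1988.

[4] D. Bamber. The Area above the Ordinal Dominance Graph and the Area below the Receiver Operating Characteristic Graph. *Journal of Mathematical Psychology*, 12, 1975.

[5] V. Bentkus. On Hoeffding's Inequalities. *Annals of Probability*, 32, 2004.

[6] Z. W. Birnbaum and O. M. Klose. Bounds for the Variance of the Mann-Whitney Statistic. *Annals of Mathematical Statistics*, 28, 1957.

[7] C. Cortes and M. Mohri. Confidence Intervals for the Area under the ROC Curve. In *Advances in Neural Information Processing Systems*, 2004.

[8] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation Inequalities on Some Partially Ordered Sets. *Communications in Mathematical Physics*, 22, 1971.

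[9] T. Gneiting and P. Vogel. Receiver Operating Characteristic (ROC) Curves. arXiv:1809.04808.

[10] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58, 1963.

[11] E. L. Lehmann. Consistency and Unbiasedness of Certain Nonparametric Tests. *Annals of Mathematical Statistics*, 22, 1951.

[12] Y. Pitcan. Concentration Inequalities for U-Statistics: A Survey with Explicit Constants. arXiv:1712.06160.

[13] D. Plachky and J. Steinebach. A Theorem about Probabilities of Large Deviations with an Application to Queuing Theory. *Periodica Mathematica Hungarica*, 6, 1975.

[14] A. Prékopa. On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[15] H. Xu and T. Tan. Sharp Identification and Finite-Sample Inference for AUC from Binned Data. arXiv:2611.41458.

[16] E. Clarkson, J. L. Denny, and L. Shepp. ROC and the Bounds on Tail Probabilities via Theorems of Dubins and F. Riesz. *Annals of Applied Probability*, 19, 2009.
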